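# Gaussian background noise limits how logistic an LIF neuron can be in the high-conductance limit

Claude

*Autonomous unpublished manuscript*

The irregular firing of cortical neurons may reflect sampling from a probability distribution [1]. In the theory of *neural sampling* [2], a neuron represents $z_k=1$ while it is refractory. It must obey the *neural computability condition (NCC)*, which makes its response to a constant input $v_k$ logistic:

$$v_k=\ln\frac{p(z_k=1|z_{\setminus k})}{p(z_k=0|z_{\setminus k})}\quad\Longleftrightarrow\quad p(z_k=1|z_{\setminus k})=\sigma(v_k):=\frac1{1+e^{-v_k}}\ . \tag{1}$$

Exact samplers, including recent generalizations [10], build the required firing intensity into the neuron. A *leaky integrate-and-fire (LIF)* neuron has to obtain it from its synaptic background.

One line of work calculates the response for a given background. First-passage times cover white noise [5], an expansion covers fast synapses [6], and an adiabatic approximation covers slow ones [7]. Petrovici et al. [3,4] treated the *high-conductance state (HCS)* with refractoriness, and found that a fast membrane in *Ornstein–Uhlenbeck (OU)* noise responds almost logistically. These calculations do not say how much closer a better choice of synapses could come.

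A second line of work examines the remaining error. It has been measured in simulations of binary units with Gaussian noise [8]. Kades and Pawlowski [9] remove it in a limit by adding a self-interaction that moves the threshold far into the Gaussian tail. That tail becomes exponential only slowly, as is known from the logarithmic convergence of normal extremes [11]. Neither work bounds what an unmodified neuron can achieve when its noise spectrum is free.

Here, we give such a bound for all stationary Gaussian backgrounds of a given bandwidth, in the limit of an instantaneous membrane. We also construct a background that attains the bound asymptotically, and a non-Gaussian one that escapes it.

We measure time in units of $\tau^{\rm ref}$ and take the limit $\tau^{\rm eff}\to0$ of [3] as our model. The free potential is $\bar u+sX_t$ with $X$ stationary, and the scaled threshold is $\theta=(\vartheta-\bar u)/s$. An *exceedance* is a time with $X_t\ge\theta$. The first spike is the first exceedance after time $0$, and subsequent spikes occur at

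$$S_{k+1}=\inf\{t\ge S_k+1: X_t\ge\theta\}\ .$$

This greedy rule selects a largest set of exceedances with gaps of at least $1$. The spike count is therefore subadditive, and the mean firing rate $p(\theta)$ exists and is nonincreasing. It equals the fraction of time with $z=1$. For the remaining time we call the neuron *free*.

A *calibration* is a map $\theta(v)=\theta_0-v/\beta$ with $\beta>0$. Writing $A(v)=p(\theta(v))$ and minimizing over calibrations, we define

$$\Delta_L=\inf\sup_{|v|\le L}|\operatorname{logit}A(v)-v|\ ,\qquad \delta=\inf\sup_{v\in\mathbb R}|A(v)-\sigma(v)|\ . \tag{2}$$

The first is the violation of the NCC over a range of inputs. The second is the error of the best logistic fit.

Let $\mathcal G_r$ be the class of centered, stationary Gaussian processes with unit variance whose autocorrelation satisfies $1-\rho(t)\le r|t|$. These have continuous paths. The OU process belongs to $\mathcal G_r$ with $r=\tau^{\rm ref}/\tau^{\rm syn}$. Any finite superposition of square-integrable synaptic kernels of bounded variation also gives a finite $r$ in the diffusion limit. We put

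$$\ell=\ln(2+r)\ .$$

Constants $c,C>0$ are absolute unless stated otherwise. Asymptotic statements refer to $r\to\infty$, and $a\ll b$ means $a/b\to0$.

**Theorem 1 (all Gaussian backgrounds).**

(i) For all $r,L>0$ and all $X\in\mathcal G_r$,
$$\Delta_L\ge \frac{cL^2}{\ell+L}-1\qquad\text{and}\qquad \delta\ge e^{-C\sqrt\ell}\ .$$

(ii) If $\sqrt{\ell\ln\ell}\ll L\ll\ell$, then
$$\inf_{X\in\mathcal G_r}\Delta_L=(1+o(1))\,\frac{L^2}{32\,\ell}\ .$$

**Theorem 2 (exponential synapses).** Let $\rho(t)=e^{-r|t|}$ and $1\le L\ll\ell$. Then
$$\Delta_L=(1+o(1))\frac{L^2}{8\,\ell}\ ,\qquad \delta=(1+o(1))\frac{\kappa}{\ell}\ ,\qquad \kappa:=\frac1{16}\max_v\frac{v^2}{1+\cosh^2(v/2)}\approx0.0871\ .$$

At any fixed tolerance, the best Gaussian background thus satisfies the NCC over a range of order $\sqrt{\ln r}$. In the regime of Theorem 1(ii), designing the spectrum improves on the exponential synapse by a factor of four, and no more.

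For two natural families, the bound on $\delta$ can be strengthened. Let $\chi(a)$ be the largest correlation between a linear combination of $(X_t)_{t\le0}$ and one of $(X_t)_{t\ge a}$. For sums of independent OU processes with rates at least $R$, we have $\chi(a)\le e^{-Ra}$.

**Theorem 3 (other synapses).** Let $X\in\mathcal G_r$.

(i) If $\chi(\ell^{-3})\le\ell^{-10}$, then $\delta\ge(\kappa-o(1))/\ell$, uniformly in $X$. Among backgrounds with such short memory, the exponential synapse is asymptotically optimal.

(ii) If $X$ is a finite sum of independent OU processes with arbitrary time constants, then $\delta\ge c_\varepsilon\ell^{-2-\varepsilon}$ for every $\varepsilon>0$, where $c_\varepsilon$ depends only on $\varepsilon$.

**Theorem 4 (shot noise).** Let $X_t=\sum_{t_i\le t}w_ie^{-r(t-t_i)}$, with Poisson times of rate $\sqrt r$ and independent exponential weights of mean $1$. Its autocorrelation is also $e^{-r|t|}$, but for large $r$,
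$$\delta\le C\ell\,r^{-1/2}\qquad\text{and}\qquad\Delta_{\ell/3}\le C\ell\,r^{-1/6}\ .$$

The core idea is to replace spikes, which depend on the entire history of a burst, by *peaks* of the free potential. Being a peak is a convex condition on the noise. The logarithm of the peak rate therefore inherits the curvature of the Gaussian density, whereas the NCC requires it to be almost linear at low rates. Log-concavity has been combined with stationarity before, in the study of persistence [14]. We localize peaks with a parabola, as in the definition of Chernoff's distribution [15]. The exponential weights in Theorem 4 are a familiar solvable case [12,13].

We use the following standard facts. The first three concern centered Gaussian processes [16].

- *Sudakov–Fernique:* larger increment variances give a larger expected supremum.
- *Borell–TIS:* if all variances are at most $1$, then $\Pr(\sup X\ge E\sup X+x)\le e^{-x^2/2}$ for $x\ge0$.
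- *Slepian:* at fixed variances, larger correlations increase $\Pr(\max X<\theta)$.
- *Prékopa* [17]: marginals of log-concave functions are log-concave.
- *Sampford* [20]: the normal hazard $\lambda=\phi/(1-\Phi)$ satisfies $\lambda(b)>b$ and $(\lambda(b)-b)(2\lambda(b)-b)>1$ for all real $b$. Also, $\lambda(b)\le1+b_+$.

If events $E,F$ depend on a Gaussian $X$ before time $t$ and after time $t+a$, respectively, then the Kolmogorov–Rozanov theorem [18] and Nelson's hypercontractivity [19] give

$$|\Pr(E\cap F)-\Pr E\Pr F|\le\chi(a)\ ,\qquad \Pr(E\cap F)\le(\Pr E\Pr F)^{1/(1+\chi(a))}\ . \tag{3}$$

Let $P_T(\theta)$ be the probability of an exceedance in $[0,T]$. For $X\in\mathcal G_r$, comparison with $\sqrt{2r}$ times Brownian motion bounds the expected maximum over an interval of length $1/r$ by $2$. Hence $P_1(\theta)\le(1+r)e^{-(\theta-2)^2/2}$ for $\theta\ge2$, and

$$P_1(\theta)\ge e^{-x}\quad\Longrightarrow\quad\theta\le2+\sqrt{2(\ell+x)}\ . \tag{4}$$

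We begin by relating spikes to exceedances.

**Lemma 1.** For $X\in\mathcal G_r$, $T>0$, and $a,b>0$ with $a+b\le1$,

$$\frac{P_T}{1+T}\le p\le P_1\ ,\qquad 1-p\le Tp+1-P_T\ , \tag{5}$$

$$(1-p)P_b-\chi(a)\le(a+b)p\ ,\qquad bp\le(1-p+a+b)P_b+\chi(a)\ , \tag{6}$$

$$1-p\ge T\Big[(1-P_{2T})\,p-\frac{\chi(1/2)}{\min(T,1/2)}\Big]\ . \tag{7}$$

*Proof.* We average the following implications over $t$, using (3) for events separated in time.

An exceedance in $[t,t+T]$ forces a spike in $(t-1,t+T]$. If the neuron is free at $t$, it forces one in $(t,t+T]$. A half-open unit interval contains at most one spike, and only if it contains an exceedance. This gives (5).

Being free at $t$ and having an exceedance in $[t+a,t+a+b]$ forces a spike in $(t,t+a+b]$. Conversely, a spike in $(t+a,t+a+b]$ requires an exceedance there and no spike in $(t+a+b-1,t]$. This gives (6).

Finally, put $d=\min(T,1/2)$. If a spike lies in $(t-d,t]$ and $[t+1-d,t+1+T]$ contains no exceedance, then that spike is followed by a free period of length at least $T$. The bracket in (7) bounds the rate of such spikes from below. ∎

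All peak rates below are positive multiples of functions of the form

$$Q(\theta)=\int_I\Pr\big(X_0\ge\theta,\ \ X_t-X_0\le\alpha_t(y)\ \text{ for all }t\in F\big)\,dy\ , \tag{8}$$

where $I$ is a bounded interval, $F$ is finite, and each $\alpha_t$ is affine.

**Lemma 2.** Let $X\in\mathcal G_r$, $Q\not\equiv0$ and $q(v)=\ln Q(\theta(v))$. Then $q$ is concave and $\beta q'(v)\le1+\theta(v)_+$. If $q'\ge1/2$ on $(v-d,v+d)$, then

$$q(v)-\frac{q(v-d)+q(v+d)}2\ \ge\ \frac{d^2}{2(\beta^2+4)}\ . \tag{9}$$

*Proof.* Write $X_t=\rho(t)X_0+Y_t$ with $Y$ independent of $X_0$. Then $Q(\theta)=\int_\theta^\infty\phi g$, where

$$g(\theta)=\int_I\Pr\big(Y_t\le\alpha_t(y)+(1-\rho(t))\theta\ \text{ for all }t\in F\big)\,dy\ .$$

The function $g$ is nondecreasing. It is log-concave by Prékopa's theorem, because the constraints are jointly linear in $(Y,y,\theta)$.

Put $h=\phi g/Q$. Monotonicity of $g$ gives $h\le\lambda(\theta)\le1+\theta_+$. To the left of the support of $g$, we have $h=0$. In its interior, $h$ is locally Lipschitz. At points of differentiability there, put $b=\theta-g'/g$. Log-concavity gives

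$$(\phi g)(\theta+x)\le(\phi g)(\theta)\,e^{-bx-x^2/2}\ ,$$

and integration over $x>0$ yields $h\ge\lambda(b)$. By Sampford's inequality, $m=h-b$ is positive and $m(h+m)>1$. Hence either $m\ge1/h$ or $m>1/(h+1/h)$. In both cases,

$$h'=hm\ge\frac{h^2}{1+h^2}\ .$$

Thus $h$ is nondecreasing. Since $q'=h/\beta$ and $q''=-h'/\beta^2$, the function $q$ is concave, with $q''\le-1/(\beta^2+4)$ almost everywhere on $\{q'\ge1/2\}$. ∎

For an arbitrary background, ordinary local maxima can be far rarer than spikes, since the noise may vary slowly. Subtracting a parabola removes this difficulty.

**Proof of the lower bounds in Theorem 1.** Suppose that $D\ge1$ and $|\ln A(v)-v|\le D$ on $[-L,0]$. By (5),

$$e^{v-D}\le P_1(\theta(v))\le2e^{v+D}\qquad(-L\le v\le0)\ .$$

Put $K=\lceil\sqrt{2D+5}\,\rceil$, $W=2D+3+\ln(4K)$ and $L_1=L-K^2$, and assume for now that $L_1>2W$. Let $X^y_t=X_t-(t-y)^2/\beta$. Call a point $t$ of the grid $n^{-1}\mathbb Z$ a *$y$-peak* if $|t-y|\le K$ and $t$ maximizes $X^y$ among the grid points within distance $1$ of it.

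Let $Q(\theta)$ be the expected number of $y$-peaks with $X_t\ge\theta$, averaged over $y\in[0,1]$. By stationarity, $Q$ is $n$ times (8), with $I=[-K,K]$, $F=n^{-1}\mathbb Z\cap[-1,1]$ and $\alpha_t(y)=(t^2-2ty)/\beta$.

For each path, ties occur for only finitely many $y$. Otherwise, $y$-peaks are more than $1$ apart. Hence $Q\le2KP_1$.

Conversely, suppose that $X\ge\theta+1/\beta$ at a grid point of $[y,y+1]$. Let $t$ maximize $X^y$ over the grid in $[y-K-1,y+K+1]$, so that $X^y_t\ge\theta$. Either $t$ is a $y$-peak with $X_t\ge\theta$, or it lies in one of the two outer unit intervals and $X_t\ge\theta+K^2/\beta$. By continuity of the paths,

$$Q(\theta)\ge P_1(\theta+2/\beta)-2P_1(\theta+K^2/\beta)-\epsilon_n\ ,$$

where $\epsilon_n\to0$ uniformly in $\theta$. Since $e^{-2}-4e^{-5}>e^{-3}$, we obtain for large $n$

$$-D-3\le q(v)-v\le D+\ln(4K)\qquad(-L_1\le v\le0)\ .$$

These two bounds differ by $W$. Thus $q(0)-q(-2W)\ge W$, and concavity gives $q'\ge1/2$ to the left of $-2W$. We apply (9) to $[-L_1,-2W]$. We also combine $q(0)-q(-L_1)\ge L_1-W$ with the slope bound of Lemma 2 and with (4). The results are

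$$(L_1-2W)^2\le8W(\beta^2+4)\ ,\qquad \beta\le\frac{L_1}{L_1-W}\Big(3+\sqrt{2(\ell+L+D)}\Big)\ . \tag{10}$$

Both $K^2$ and $W$ are $O(D)$. So either $L\le CD$, or (10) applies and gives $L^2\le CD(\ell+L)$. In all cases,

$$D\ge cL^2/(\ell+L)\ . \tag{11}$$

Since $|\ln\sigma(v)-v|\le\ln2$ for $v\le0$, a nearly optimal calibration allows $D=\Delta_L+1$. This proves the first claim of (i).

A calibration with uniform error at most $\delta'<1/8$ allows $D=1$ and $L=\ln(1/(8\delta'))$, because then $3/8\le A(v)e^{-v}\le5/4$ on $[-L,0]$. Now (11) gives $L\le C\sqrt\ell$, which proves the second claim.

In (ii), we may assume $D=\Delta_L+1\le L^2/\ell$, so that $D\ll L$. By (11), $D\to\infty$. Then $W\sim2D$, $L_1\sim L$ and $\beta^2\le(2+o(1))\ell$. The first inequality in (10) becomes $L^2\le(32+o(1))D\ell$. ∎

This argument uses only negative inputs. To attain the bound, we must therefore remove the curvature at positive inputs altogether. There, the response is set by short waiting times, which can be shaped by making the noise almost repeat itself on several time scales.

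**Proof of the upper bound in Theorem 1(ii).** Put $D=L^2/\ell$, so that $\ln\ell\ll D\ll L$. Fix an integer $J\ge1$ and take $r$ large. Define

$$\Psi(w)=\frac{w^2+Lw}{4\ell}\qquad(0\le w\le L)\ ,$$

and continue it by constants on both sides. Its Lipschitz constant is $o(1)$.

For $1\le j\le J$, let $H_j=\Psi(jL/J)-\Psi((j-1)L/J)\le D/J$, and let $d_j$ be a power of two within a factor $2$ of $e^{-jL/J}$. Put $d_0=\infty$, $\gamma_j=e^{-H_{j+1}}/d_{j+1}$ for $0\le j<J$, and $\gamma_J=r/2$. Our background has autocorrelation

$$\rho(t)=\exp\Big(-\sum_{j=0}^J\gamma_j\|t\|_j\Big)\ ,\qquad \|t\|_0=|t|\ ,\quad\|t\|_j=\operatorname{dist}(t,d_j\mathbb Z)\ . \tag{12}$$

Each periodic factor has positive Fourier coefficients, proportional to $(1-(-1)^ke^{-\gamma_jd_j/2})/(\gamma_j^2+(2\pi k/d_j)^2)$. Thus $X$ can be realized as a sum of sinusoids whose amplitudes are independent OU processes of rate $\gamma_0$. It follows that $\chi(1/2)\le e^{-\gamma_0/2}\le e^{-5L}$. Also $\sum\gamma_j\le r$, so $X\in\mathcal G_r$.

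The number of effectively independent values in a window of length $T$ is

$$N(T)=\prod_{j=0}^J\max\{1,\gamma_j\min(T,d_j)\}\ .$$

Let $T=e^{-w}$ with $|w|\le2L$, and choose $i$ with $d_{i+1}<T\le d_i$, where $d_{J+1}=0$. The factors with $j<i$ equal $1$. Factor $i$ equals $\gamma_iTe^{O(D/J)}$, and those with $j>i$ equal $\gamma_jd_j$. The product telescopes to $T(r/2)\exp(-\sum_{j>i}H_j+O(D/J))$. With $\ell_0=\ell-D/2$, this reads

$$\ln N(e^{-w})=\ell_0-w+\Psi(w)+O(D/J)\ . \tag{13}$$

For $\sqrt\ell\le\theta\le2\sqrt\ell$ and $\mu=N(T)e^{-\theta^2/2}$, we claim that

$$P_T\le\ell^{C_J}\mu\ ,\qquad 1-P_T\le e^{-\ell^2/2}+\exp(-\ell^{-C_J}\mu)\ , \tag{14}$$

where $C_J$ depends only on $J$.

For the first bound, partition $[0,T]$ by specifying $t$ to within $1/(\ell\gamma_0)$ and each $t\bmod d_j$ to within $1/(\ell\gamma_j)$. There are at most $(2\ell)^{J+1}N(T)$ classes. On each, comparison with a sum of $J+1$ independent Brownian motions bounds the expected supremum by $2(J+1)/\sqrt\ell$. Borell–TIS and a union bound give the claim.

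For the second bound, let $a_j$ be the power of two in $[\ell/\gamma_j,2\ell/\gamma_j)$. It is a multiple of $d_i$ for every $i>j$. Consider the times $\sum_jk_ja_j$, with integers $k_j$ satisfying $0\le k_ja_j\le\min(T,d_j)/(J+1)$. They lie in $[0,T]$, and there are at least $N(T)/(2\ell(J+1))^{J+1}$ of them.

If $j$ is the largest index at which two such times differ, then $\|t-t'\|_j\ge a_j$. All their correlations are therefore at most $e^{-\ell}$. By Slepian's inequality, we may replace the values of $X$ at these times by $e^{-\ell/2}G+(1-e^{-\ell})^{1/2}G_i$, with independent standard normals. Given $G\ge-\ell$, these reach $\theta$ independently, each with probability at least $e^{-\theta^2/2}/\ell$. This proves (14).

Now suppose that $|\ell_0-\theta^2/2|\le3L/2$, and let $w$ solve $w-\Psi(w)=\ell_0-\theta^2/2$. Put $T_\pm=e^{-w\pm CD/J}$ with a large absolute $C$. Since $D/J\gg\ln\ell$, (13) and (14) give

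$$1-P_{T_+}\le\min(T_+,1/2)\ ,\qquad P_{2T_-}\le2P_{T_-}\le1/4\ .$$

By (5), $p\ge1/(2+2T_+)$ and $(1-p)/p\le4T_+$. By (7) and $\chi(1/2)\le e^{-5L}$, we have $(1-p)/p\ge T_-/2$. Hence

$$\operatorname{logit}p(\theta)=w+O(D/J)\ .$$

Finally, choose the calibration

$$\theta(v)=\sqrt{2\ell_0}-\frac1{\sqrt{2\ell_0}}\Big(v-\frac{Lv+L^2/8}{4\ell}\Big)\ .$$

For $|v|\le L$, substitution gives $w=v+O(D)$ and then

$$w-v=\Psi(v)-\frac{v^2+Lv+L^2/8}{4\ell}+o(D)\ .$$

Apart from the $o(D)$ term, the right side has modulus at most $D/32$ for $v\le0$ and equals $-D/32$ for $v\ge0$. Thus $\Delta_L\le D/32+O(D/J)$, and $J$ was arbitrary. ∎

We next turn to the error of the logistic fit. Here the peak rate must be compared with the response much more precisely. We use ordinary peaks, meaning grid points that maximize $X$ among the grid points within a given distance. Their rate $Q$ above level $\theta$ is a multiple of (8) with $\alpha_t=0$. In both parts of Theorem 3, $\rho(t)<1$ for $t\ne0$, so ties have probability zero.

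**Proof of Theorem 3(i).** Suppose that a calibration has uniform error at most $\delta'$, where $0<\delta'\le1/\ell$. Put $a=\ell^{-3}$ and $b=\ell^{-3/2}$. For $|v|\le7$, both $p$ and $1-p$ are bounded away from zero. By (6), $P_a=O(a)$ and

$$|\ln(P_b/b)-v|\le\delta'/\sigma'(v)+O(\ell^{-3/2})\ . \tag{15}$$

Take peaks of radius $2a$ on a fine grid, and let $Z$ count those in $[0,b]$ that reach $\theta$. Cover $[0,b]$ by $\lceil b/a\rceil$ consecutive intervals of length $a$. Distinct peaks lie in nonadjacent intervals, so (3) gives

$$EZ\le P_b+E\binom Z2\le P_b+\lceil b/a\rceil^2(P_a^2+\chi(a))=P_b+O(b^2)\ .$$

Conversely, the grid maximum on $[0,b]$ is a peak unless it lies within $2a$ of an endpoint. For a sufficiently fine grid, therefore,

$$EZ\ge P_b\big(\theta(v-\ell^{-2})\big)-O(a)\ .$$

Since $EZ/(bQ)\to1$ as the grid is refined, (15) also holds with $q(v)$ in place of $\ln(P_b/b)$, for $|v|\le6$.

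In particular, $q'\ge1-o(1)$ to the left of $5$. Lemma 2 and (4) then give $\beta^2\le(2+o(1))\ell$. Let $v_*\approx2.8$ be the maximizer in the definition of $\kappa$. Applying (9) at $0$ and $\pm v_*$, with $1/\sigma'(v)=4\cosh^2(v/2)$, gives

$$\frac{v_*^2}{(4+o(1))\ell}\le4\delta'\big(1+\cosh^2(v_*/2)\big)+O(\ell^{-3/2})\ .$$

This is $\delta'\ge(\kappa-o(1))/\ell$. ∎

**Proof of Theorem 3(ii).** Fix $\eta\in(0,1)$; constants may now depend on $\eta$. Choose $R$ with $2/(1+e^{-R/4})\ge1+\eta$. Write $X=Y+Z$, where $Z$ collects the OU components of rate at least $R$, and let $s_Y^2=\operatorname{Var}Y_0$. Suppose that a calibration has uniform error at most $\delta'>0$. We may assume that $\delta'$ is below a small constant.

We first show that the slow part is weak. For a unit OU process of rate $\gamma$ on $[0,1]$, the constant function $1$ has squared Cameron–Martin norm $1+\gamma/2$. On that interval, $Y$ therefore contains an independent, constant Gaussian summand of variance $s_Y^2/(1+R/2)$. If $s_Y>0$, the maximum of $X$ over $[0,1]$ thus has density at most $C/s_Y$. But (5) gives $P_1(\theta(0))-P_1(\theta(-3))\ge1/4$. Hence $\beta s_Y\le C$.

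By Sudakov–Fernique and Borell–TIS, $V=\beta\max_{[-2,3]}|Y|$ satisfies $Ee^{2V}\le C$. Choose a constant $m$ with $\Pr(V\le m)\ge1/2$. Independence and (5) give, for every real $v$,

$$\Pr\Big(\max_{[0,1]}Z\ge\theta(v)\Big)\le2P_1(\theta(v+m))\le C(e^v+\delta')\ .$$

Let $\Pi(v)$ be the probability that $X$ has two exceedances of $\theta(v)$ in $[-2,3]$ at distance at least $1/2$. Cover this window by intervals of length $1/8$. The two exceedances lie in intervals at least $1/4$ apart, and $Z$ reaches $\theta(v+V)$ in both. Conditioning on $Y$ and applying (3) to $Z$ gives

$$\Pi(v)\le C\,E(e^{v+V}+\delta')^{1+\eta}\le C(e^v+\delta')^{1+\eta}\ .$$

Take peaks of radius $1$ on a fine grid. They are more than $1$ apart, so $Q\le p$.

Conversely, consider a spike in $[k,k+1)$ for the slightly higher threshold $\theta(v-\delta')$. For a sufficiently fine grid, a neighboring grid point reaches $\theta(v)$, except on an event of probability at most $\delta'$. Outside a further event of probability $\Pi(v)$, all exceedances of $\theta(v)$ in $[k-2,k+3]$ lie at distance less than $1/2$ from the spike. The highest grid point among them is then a peak, and different spikes give different peaks. Consequently,

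$$A(v-\delta')-\Pi(v)-\delta'\le Q(\theta(v))\le A(v)\ .$$

Define $v_0$ by $e^{(1+\eta)v_0}=\delta'$. For $|v-v_0|\le2$, we obtain $|q(v)-v|\le C\delta'^{\,\eta/(1+\eta)}$. Hence $q'\ge1/2$ to the left of $v_0+1$, and Lemma 2 with (4) gives $\beta^2\le C(\ell+\ln(1/\delta'))$. By (9) with $d=1$,

$$\delta'^{\,\eta/(1+\eta)}\ge\frac{c}{\ell+\ln(1/\delta')}\ .$$

For small $\delta'$, this implies $\delta'\ge c\,\ell^{-1-1/\eta}$. Taking $\eta$ close to $1$ completes the proof. ∎

For a single exponential synapse, we can calculate the response by following the potential from spike to spike, as in [3].

**Proof of Theorem 2.** Let $\sqrt\ell\le\theta\le2\sqrt\ell$. The mean passage time from $x<\theta$ to $\theta$ is $(M(\theta)-M(x))/r$, where $M(x)=\int_0^x\Phi/\phi$ [5]. By the strong Markov property,

$$X_{S_k+1}=e^{-r}X_{S_k}+\sqrt{1-e^{-2r}}\,G_k\ ,\qquad X_{S_{k+1}}=\max(\theta,X_{S_k+1})\ ,$$

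with independent standard normals $G_k$. Induction gives $EX_{S_k}\le2(\theta+1)$, so $\Pr(X_{S_k+1}>\theta/2)=O(r^{-c})$ uniformly in $k$. Also $X_{S_k+1}\ge-|G_k|$, and $M(-|x|)\ge-\sqrt{\pi/2}\,|x|$. Each mean free period therefore lies between

$$(1-O(r^{-c}))\,\frac{M(\theta)-M(\theta/2)}r\qquad\text{and}\qquad\frac{M(\theta)+1}r\ .$$

Both bounds equal $(1+O(r^{-c}))M(\theta)/r$.

The subadditive ergodic theorem gives $S_k/k\to1/p$ almost surely. The free periods are stochastically dominated by the passage time from $-|G_1|$, which has finite variance, so the means converge as well. Hence $(1-p)/p=(1+O(r^{-c}))M(\theta)/r$.

Integration by parts gives $M(\theta)=\sqrt{2\pi}\,\theta^{-1}e^{\theta^2/2}(1+\theta^{-2}+O(\theta^{-4}))$. Thus

$$\operatorname{logit}p=f(\theta)+O(\ell^{-2})\ ,\qquad f(\theta)=\ln\frac r{\sqrt{2\pi}}-\frac{\theta^2}2+\ln\theta-\frac1{\theta^2}\ .$$

Here $f''=-1+O(1/\ell)$. The zero $\theta_*$ of $f$ in this range and the slope $\beta_*=-f'(\theta_*)$ are both asymptotic to $\sqrt{2\ell}$. Uniformly for $|\xi|\le\ell/2$,

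$$\operatorname{logit}p(\theta_*-\xi/\beta_*)=\xi-(1+o(1))\frac{\xi^2}{4\ell}+O(\ell^{-2})\ . \tag{16}$$

The choice $\xi=v+L^2/(8\ell)$ gives the upper bound on $\Delta_L$. Conversely, by monotonicity and (16), any calibration with error at most $L^2/\ell$ sends $\pm L$ to $\xi=\pm(1+o(1))L$. The log-odds at the midpoint then exceed the chord by $(1+o(1))L^2/(4\ell)$, so the error is at least half of this.

For $\delta$, choose $\xi=v+4\kappa/\ell$. Uniformly for $|v|\le\ell^{1/4}$,

$$A(v)-\sigma(v)=\frac{16\kappa-v^2}{16\,\ell\cosh^2(v/2)}+o(1/\ell)\ .$$

By the definition of $\kappa$, the leading term has modulus at most $\kappa/\ell$. For larger $|v|$, monotonicity bounds the error by $O(e^{-\ell^{1/4}})$. The matching lower bound is Theorem 3(i). ∎

With sparse input, threshold crossings are caused by single synaptic events. The tail of the weight distribution then takes the place of the Gaussian tail.

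**Proof of Theorem 4.** Put $\nu=\sqrt r$ and $k=\nu/r=r^{-1/2}$. The stationary law of $X$ is the gamma law with shape $k$. Choose $\theta(v)=\ln\nu-v$, and first suppose that $\theta\ge1$.

While the neuron is free, $0\le X_t<\theta$, and it fires with intensity $\nu e^{X_t-\theta}=e^ve^{X_t}$. Since $(1-e^{-x})x^{k-1}\le1$,

$$E\big[e^{X_0}-1;\ X_0<\theta\big]=\frac1{\Gamma(k)}\int_0^\theta(1-e^{-x})x^{k-1}dx\le2k\theta\ .$$

Apart from a possible spike at time $0$, all other spikes occur exactly at the end of a refractory period. After a spike at $S$, we have $X_{S+1}=e^{-r}X_S+\zeta$, where $\zeta\ge0$ is independent of the past and has mean at most $k$. An immediate further spike requires $\zeta\ge1/2$ or $X_S\ge e^r/2$. Since $E\max_{[0,1]}X\le k+\nu$, Markov's inequality bounds the rate of such spikes by $2k+2e^{-r}(k+\nu)\le3k$. Altogether,

$$0\le p-e^v(1-p)\le2k\theta e^v+3k\ .$$

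Dividing by $1+e^v$ and using $\theta\sigma(v)\le\ln\nu+1$ gives $0\le p-\sigma(v)\le Ck\ell$. For $\theta<1$, monotonicity places both $p$ and $\sigma(v)$ within $e/\nu$ of $1$. This proves the bound on $\delta$. The bound on $\Delta_{\ell/3}$ follows because $\sigma(v)$ and $1-\sigma(v)$ are at least $cr^{-1/3}$ for $|v|\le\ell/3$. ∎

These bounds also constrain inference in networks with trained weights. Consider a Boltzmann distribution in which one unobserved variable has bias $-L$ and is coupled with weight $2L/n$ to each of $n\ge2L$ observed variables. Suppose that the clamped neurons supply constant input $\bar u=c_0+\sum_jc_jz_j$, with arbitrary coefficients, and that all $2^n$ posterior log-odds are correct to within $\epsilon<L$.

The average of $\bar u$ over observations with $m$ active units is affine in $m$. It also lies between the smallest and largest input among those observations. Since the response is monotone, these averages define a calibration with error at most $\epsilon+2L/n$ throughout $[-L,L]$. Hence $\epsilon\ge\Delta_L-1$, however the weights are chosen.

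Our results concern an instantaneous membrane with constant mean input. They do not cover finite $\tau^{\rm eff}$ or the stationary distribution of a freely running recurrent network. They also leave open the optimal $\delta$ over all of $\mathcal G_r$, which lies between $e^{-C\sqrt\ell}$ and $(\kappa+o(1))/\ell$. For sums of OU processes, the lower end improves to $c_\varepsilon\ell^{-2-\varepsilon}$.

Within this setting, the good fits reported in [3] cannot be refined cheaply. With exponential synapses, halving the error asymptotically requires squaring $\tau^{\rm ref}/\tau^{\rm syn}$, and no Gaussian spectrum achieves an error that decays as a power of the bandwidth. Sparse input with the same autocorrelation does. For neuromorphic samplers, the distribution of background weights is therefore a design choice that the diffusion approximation hides.
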